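\documentclass[11pt, letterpaper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[letterpaper,portrait]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{obs}{Observation}
\newtheorem{ex}{Example}
\def\bp{\boldsymbol{p}}
\def\bx{\boldsymbol{x}}
\def\by{\boldsymbol{y}}
\def\be{\boldsymbol{e}}
\def\X{\mathcal{X}}
\DeclareMathOperator{\artanh}{artanh}

\title{When One More Sample Enlarges the Optimal Confidence Region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Level-set confidence regions for a multinomial parameter have the smallest average volume among all valid regions based on the observed counts. This paper asks whether that smallest volume decreases when a sample is added. With three or more categories it does, at every confidence level, for all large sample sizes. With two categories there is a critical confidence level, which we find in closed form and which equals $95.11\ldots\%$. Above it, the minimal average length is eventually decreasing. Below it, apart from at most countably many levels, the minimal average length increases infinitely often. In particular it does so at $90\%$ and at $95\%$: for infinitely many sample sizes, a rule that discards the last observation has smaller average length than every rule based on the full counts. We also find how often the increases occur, and the critical level for any fixed number of added samples.
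\end{abstract}

\section{Introduction}

This paper determines when additional data reduce the size of the optimal confidence region for a multinomial parameter. The answer depends on the number of categories and, for the binomial, on the confidence level.

Suppose that $n$ independent samples are drawn from an unknown distribution $\bp$ on $k$ categories, and let $\bx$ be the vector of counts. A confidence region at level $1-\delta$ assigns to each $\bx$ a measurable subset $\mathcal{C}(\bx)$ of the probability simplex $\Delta_k$, in such a way that
\begin{equation}\label{eqn:cover}
\mathbb{P}_{\bp}\big(\bp\in\mathcal{C}(\bx)\big)\ge 1-\delta\qquad\text{for all }\bp\in\Delta_k .
\end{equation}
Let $V_n$ be the least volume, averaged over the possible values of $\bx$, that such a region can have. Malloy, Tripathy and Nowak \cite{mtn} proved that $V_n$ is attained by the level-set regions of Chafa\"i and Concordet \cite{cc}, once ties are broken. For $k=2$ these are the sets of Sterne \cite{sterne}, whose minimal total length was observed by Crow \cite{crow}. The same criterion guides the design of the short binomial intervals in \cite{bs,casella,sd}. Later work on the multinomial regions has concerned their geometry and computation \cite{lin22,lin26}.

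One expects that $V_{n+1}\le V_n$, since an unwanted observation can always be ignored. This argument fails, because a rule that ignores an observation is not a function of the counts of all $n+1$ observations. The question matters whenever $V_n$ is used to select a sample size, where one presumes that a target met at $n$ is also met at every larger sample size.

Discreteness is known to make particular procedures irregular in $n$. Examples are the coverage of the Wald interval \cite{bcd} and the power of exact binomial tests \cite{cl}; a similar effect occurs in the number of Monte Carlo permutations \cite{cha}. An exact two-sided interval can also widen when a particular data set is extended; see \cite{tz} and the related anomalies in \cite{vh}. In the other direction, Kagan and Malinovsky \cite{km} proved that the mean lengths of some classical intervals decrease in $n$, and asked whether this holds for equal-tailed intervals in exponential families. Thulin's expansion of the expected length of the Clopper--Pearson interval has no oscillating term through order $n^{-3/2}$ \cite{thulin}. The quantity $V_n$ differs from all of these in being both averaged over the data and minimized over procedures. We are not aware of earlier results on its increments.

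We compute these increments to leading order. For $k\ge3$ they are regular, and $V_n$ is eventually strictly decreasing. For $k=2$ they have an additional positive term, which is significant only on a sparse set of sample sizes. Write $z=\Phi^{-1}(1-\delta/2)$ for the normal quantile. The peak of the additional term exceeds the usual gain from one sample precisely when $z$ is less than
\begin{equation}\label{eqn:z1}
z_1=\frac4\pi\left(\frac{w}{1+w^2}+\artanh w\right)=1.9698\ldots,\qquad w=\sqrt{\frac{\sqrt5-1}{2}} .
\end{equation}
The customary value $z=1.9599\ldots$ lies just below this threshold.

The proof starts from the counting identity of \cite{mtn}, which expresses $V_n$ as the integral of an integer-valued function. We analyze that function with classical tools: Edgeworth expansions, van der Corput's estimate for exponential sums, and the smoothing argument used to count lattice points in convex bodies.

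\section{Preliminaries}\label{sec:pre}

Throughout, $k\ge2$ and $\delta\in(0,1)$ are fixed, and constants may depend on them. Let $\mu$ be the uniform probability measure on $\Delta_k$. The set of outcomes is
\[
\X_n=\Big\{\bx\in\{0,1,\dots,n\}^k:\sum_i x_i=n\Big\},\qquad |\X_n|=\binom{n+k-1}{k-1}.
\]
We write $\mathbb{P}_{\bp}(\bx)$ and $\mathbb{P}_{\bp}(\mathcal S)$ for the multinomial probability of an outcome and of a set of outcomes. The standard normal density and distribution function are $\phi$ and $\Phi$. We put $t_+=\max(t,0)$, and $\|\theta\|$ is the distance from a real number $\theta$ to the nearest integer.

\begin{defi} Minimal average volume. Let
\[
V_n=\min_{\mathcal C}\frac1{|\X_n|}\sum_{\bx\in\X_n}\mu(\mathcal C(\bx)),
\]
where the minimum is over all $\mathcal C$ that satisfy \eqref{eqn:cover}.
\end{defi}

If $\bp$ is drawn from $\mu$, then $\bx$ is uniform on $\X_n$. Hence $V_n$ is also the minimal expected volume under the uniform prior, a criterion that does not change with $n$.

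\begin{obs}\label{obs:count} Counting identity \cite{mtn}. Let
\[
M_n(\bp)=\min\{|\mathcal S|:\mathcal S\subset\X_n,\ \mathbb{P}_{\bp}(\mathcal S)\ge1-\delta\},\qquad W_n=\int_{\Delta_k}M_n\,d\mu .
\]
Then $V_n=W_n/|\X_n|$.
\end{obs}

\noindent Indeed, $\sum_{\bx}\mu(\mathcal C(\bx))$ is the integral of $|\{\bx:\bp\in\mathcal C(\bx)\}|$. By \eqref{eqn:cover} the integrand is at least $M_n(\bp)$. Equality holds if each $\bp$ is assigned to its $M_n(\bp)$ most probable outcomes.

The binomial result is expressed through the following quantities.

\begin{defi}\label{def:phase} Offset and profile. With $z=\Phi^{-1}(1-\delta/2)$, let
\[
s(n,m)=n-\frac{m^2}{z^2}+\frac{1-z^2}{6}.
\]
Let $m_n$ be an integer nearest to $z\sqrt n$. The \emph{offset} of $n$ is $s_n=s(n,m_n)$. For an integer $j\ge1$, the \emph{profile} is
\[
\psi_j(s)=g(s+j)-g(s),\qquad\text{where}\quad g(s)=\int_0^1\sqrt{(s+\tau^2)_+}\;d\tau .
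\]
\end{defi}

\begin{obs}\label{obs:psi} Shape of the profile. Let $w_j\in(0,1)$ solve $w^4+jw^2=1$, and let
\begin{equation}\label{eqn:zj}
z_j=\frac4\pi\left(\frac{w_j}{1+w_j^2}+\artanh w_j\right).
\end{equation}
The function $\psi_j$ is continuous. It vanishes for $s\le-j-1$, increases strictly on $[-j-1,w_j^2-1]$, and then decreases strictly to zero. Its maximum is $\pi jz_j/8$. Moreover $z_1>z_2>\cdots$.
\end{obs}

\noindent To verify this, note that $g=0$ on $(-\infty,-1]$. For $s>-1$, $s\ne0$, direct integration gives
\begin{equation}\label{eqn:g}
g(s)=\tfrac12\sqrt{1+s}+s\,g'(s),\qquad
g'(s)=\begin{cases}\frac12\artanh\sqrt{1+s},&s<0,\\[2pt] \frac12\artanh\big(1/\sqrt{1+s}\big),&s>0.\end{cases}
\end{equation}
Thus $\psi_j$ increases on $[-j-1,-1]$ and decreases to zero on $[0,\infty)$. For $s=w^2-1$ with $0<w<1$, the derivative $\psi_j'(s)$ has the sign of $1-w^2(w^2+j)$. At $w=w_j$ the value of $\psi_j$ is $\frac12(1/w-w)+\frac j2\artanh w$, and $1/w-w=jw/(1+w^2)$. Finally, $w_j$ decreases with $j$, and the expression in \eqref{eqn:zj} increases with $w_j$.

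\section{Results}

The main result gives the relative change in the minimal volume when $j$ samples are added.

\begin{thm}\label{thm:main}
Fix $\delta\in(0,1)$ and $j\ge1$, and let $n\to\infty$.
\begin{enumerate}
\item[i)] If $k=2$, then
\[
n\left(\frac{V_{n+j}}{V_n}-1\right)=-\frac j2+\frac{4}{\pi z}\,\psi_j(s_n)+o(1).
\]
\item[ii)] If $k\ge3$, then
\[
n\left(\frac{V_{n+j}}{V_n}-1\right)=-\frac{j(k-1)}2+o(1).
\]
In particular, $V_{n+1}<V_n$ for all large $n$.
\end{enumerate}
\end{thm}

The two parts are proved in Sections \ref{sec:two} and \ref{sec:three}. The extra term in part \emph{i)} has a simple origin. For the binomial, the graph of $M_n$ is a staircase that follows the arch $2z\sqrt{np(1-p)}$, and $W_n$ is the area beneath it. Each time $z\sqrt n$ passes an integer, a new step appears near $p=1/2$. The arch is flat there, so a single sample can widen this step by an amount of order $n^{-1/2}$. This is also the order of $W_n/(n+1)$, the most by which $W_n$ can grow without an increase in $V_n$. The outcome therefore depends on the constants.

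\begin{cor}\label{cor:crit}
Let $k=2$ and $j\ge1$.
\begin{enumerate}
\item[i)] If $z>z_j$, then for all large $n$ we have $V_{n+i}<V_n$ for every $i\ge j$.
\item[ii)] If $z<z_j$, then $I=\{s:\psi_j(s)>\pi jz/8\}$ is a nonempty bounded open interval. If $z^2$ is irrational, then as $N\to\infty$,
\[
\#\{n\le N:V_{n+j}>V_n\}\sim z\,|I|\sqrt N .
\]
If $z^2$ is rational and $s(n,m)\in I$ for some pair of integers, then this count is of order $\sqrt N$.
\end{enumerate}
\end{cor}

\begin{proof}
If $z>z_j$, then $z>z_i$ for $i=j,\dots,2j-1$. For these $i$ the first claim follows from Theorem \ref{thm:main} and Observation \ref{obs:psi}. Every larger $i$ is a sum of such integers.

Now let $z<z_j$. Take a compact interval inside $I$ and a bounded open interval containing the closure of $I$. For large $n$, Theorem \ref{thm:main} shows that $V_{n+j}>V_n$ when $s_n$ is in the first, and $V_{n+j}<V_n$ when $s_n$ is outside the second. It therefore suffices to count the $n\le N$ with $s_n$ in a given bounded interval $J$.

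If $m\ge0$ and $s(n,m)\in J$, then $m-z\sqrt n=O(n^{-1/2})$, so $m=m_n$ when $n$ is large. The count is thus
\[
\sum_{0\le m\le z\sqrt N}\#\{n\in\mathbb Z:s(n,m)\in J\}+O(1).
\]
The summand is bounded, depends only on $m^2/z^2$ modulo one, and has mean $|J|$ over the circle. If $z^2$ is irrational, then $m^2/z^2$ is equidistributed modulo one by Weyl's theorem \cite{weyl}, and the sum is asymptotic to $z|J|\sqrt N$. If $z^2$ is rational, the summand is periodic in $m$, so one nonzero term gives a positive proportion of nonzero terms.
\end{proof}

The critical confidence levels $2\Phi(z_j)-1$ for $j=1,2,3$ are approximately $95.11\%$, $87.95\%$ and $81.50\%$. Since $z_j\sim8/(\pi\sqrt j)$, any fixed number of added samples can do harm if the level is low enough. The usual levels can be settled without deciding whether $z^2$ is rational.

\begin{cor}\label{cor:95}
Let $k=2$. At the levels $90\%$ and $95\%$, the number of $n\le N$ with $V_{n+1}>V_n$ is of order $\sqrt N$, whereas $V_{n+i}<V_n$ for all large $n$ and all $i\ge2$. At the level $99\%$, $V_{n+1}<V_n$ for all large $n$.
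\end{cor}

\begin{proof}
The three quantiles are approximately $1.644854$, $1.959964$ and $2.575829$, while $z_2\approx1.5526$ and $z_1\approx1.9699$. The statements about decrease follow from Corollary \ref{cor:crit}. For the increases we need one pair with $s(n,m)\in I$, where $j=1$. The peak of $\psi_1$ is at $w_1^2-1=-0.3819\ldots$.

At $95\%$, the value $s(150,24)=-0.4166\ldots$ lies between $-0.42$ and the peak, and \eqref{eqn:g} gives
\[
\psi_1(-0.42)=0.7727\ldots>0.7696\ldots=\pi z/8 .
\]
At $90\%$, the value $s(6,4)=-0.198\ldots$ lies between the peak and $0$, and
\[
\psi_1(0)=0.6477\ldots>0.6459\ldots=\pi z/8 .\qedhere
\]
\end{proof}

At low confidence levels an increase can be found by hand.

\begin{ex}
Let $k=2$ and $1-\delta=4/9$. One of $(1-p)^2$, $2p(1-p)$ and $p^2$ is always at least $4/9$, so $M_2=1$ and $V_2=1/3$. For $n=3$, put $\beta=(4/9)^{1/3}$. The two middle outcomes reach probability $4/9$ only at $p=1/3$ and $p=2/3$. Apart from these points, $M_3=2$ on $(1-\beta,\beta)$ and $M_3=1$ elsewhere. Hence $V_3=\beta/2=0.381\ldots>V_2$.
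\end{ex}

\subsection{Two Categories}\label{sec:two}

Write $\bp=(p,1-p)$, $r=1-2p$ and $\sigma^2=np(1-p)=n(1-r^2)/4$. We first locate the steps of $M_n$. Set $b=(15-z^2)/18$, $c=1-z^2/3$ and $T(\theta)=4\|\theta\|^2\in[0,1]$, and define
\begin{align*}
\theta_{n,m}(r)&=\frac{m-n-1}{2}+\frac{(n+c)\,r}{2},\\
D_{n,m}(r)&=s(n,m)-(n+b)\,r^2+T(\theta_{n,m}(r)).
\end{align*}
The term $T$ measures the loss of probability that occurs because a block of consecutive integers cannot be centered freely.

\begin{prop}\label{prop:step}
There is a constant $C$ such that, for all $n\ge1$, all integers $m\ge0$ and all $p\in[0,1]$,
\[
D_{n,m}(r)>\frac{C}{1+\sigma}\ \Longrightarrow\ M_n(\bp)>m,\qquad
D_{n,m}(r)<-\frac{C}{1+\sigma}\ \Longrightarrow\ M_n(\bp)\le m .
\]
Moreover $M_n(\bp)=2z\sigma+O(1)$ uniformly in $n$ and $p$.
\end{prop}

\begin{proof}
Write $D=D_{n,m}(r)$, and note that
\begin{equation}\label{eqn:crude}
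D=4\sigma^2-m^2/z^2+O(1).
\end{equation}
If $\sigma$ is at most a constant $\sigma_0$, then $M_n(\bp)$ is bounded by Chebyshev's inequality. For large $C$, \eqref{eqn:crude} shows that the first hypothesis cannot hold, and that the second forces $m$ to exceed this bound. We may therefore assume that $\sigma$ is large.

Let $X$ be binomial with parameters $n$ and $p$. The characteristic function of $X-np$ has modulus at most $\exp(-\sigma^2(1-\cos\xi))$. For $|\xi|\le1$ its logarithm is
\[
\sigma^2\Big(-\frac{\xi^2}2-\frac{ir\xi^3}6+\frac{(3r^2-1)\xi^4}{48}+O(|\xi|^5)\Big),
\]
uniformly in $p$. Fourier inversion gives the local Edgeworth expansion, uniformly in $n$, $p$ and $x$:
\[
\mathbb P(X=x)=\frac{\phi(y)}\sigma\left(1+\frac{rH_3(y)}{6\sigma}+\frac{(3r^2-1)H_4(y)}{48\sigma^2}+\frac{r^2H_6(y)}{72\sigma^2}\right)+O(\sigma^{-4}).
\]
Here $y=(x-np)/\sigma$, and $H_l=(-1)^l\phi^{(l)}/\phi$ are the Hermite polynomials.

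Suppose first that $|m-2z\sigma|\le4$, and put $a=m/(2\sigma)=z+O(1/\sigma)$. Take a block of $m$ consecutive integers with midpoint $np+t$, where $t$ is bounded. By the midpoint form of the Euler--Maclaurin formula, its probability is $G(a+t/\sigma)-G(-a+t/\sigma)+O(\sigma^{-3})$, where
\[
G(y)=\Phi(y)-\phi(y)\left(\frac{rH_2(y)}{6\sigma}+\frac{(3r^2-1)H_3(y)}{48\sigma^2}+\frac{r^2H_5(y)}{72\sigma^2}-\frac{y}{24\sigma^2}\right).
\]
Expanding in $t/\sigma$, the probability is
\begin{equation}\label{eqn:block}
2\Phi(a)-1-\frac{a\phi(a)}{\sigma^2}\,Q(a,t)+O(\sigma^{-3}),
\end{equation}
where
\begin{align*}
Q(a,t)&=t^2-\frac{rt(a^2-3)}3+\frac{(3r^2-1)(a^2-3)}{24}+\frac{r^2(a^4-10a^2+15)}{36}-\frac1{12}\\
&=\Big(t-\frac{r(a^2-3)}6\Big)^2+\frac{1-a^2}{24}+\frac{r^2(a^2-15)}{72}.
\end{align*}
In the term of order $\sigma^{-2}$ we may replace $a$ by $z$.

Let $F_m$ be the largest probability of a set of $m$ outcomes. The binomial probabilities are log-concave, so $F_m$ is attained by a block, and the probability of a block is a log-concave function of its position. Put $t_0=r(z^2-3)/6$. By \eqref{eqn:block}, the blocks with $2\le|t-t_0|\le3$ are less probable than the block with $t$ nearest to $t_0$. Hence the best block has $|t-t_0|\le3$, and \eqref{eqn:block} applies to it.

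The possible values of $t-t_0$ are congruent to $\theta_{n,m}(r)$ modulo one. Writing $Q_*$ for the least value of $Q(z,t)$ over blocks, we get $D=4\sigma^2-m^2/z^2+4Q_*$. Also
\[
2\Phi(a)-2\Phi(z)=\frac{z\phi(z)}{4\sigma^2}\Big(\frac{m^2}{z^2}-4\sigma^2\Big)\big(1+O(1/\sigma)\big).
\]
Since $Q_*$ is bounded, it follows that
\[
F_m-(1-\delta)=-\frac{z\phi(z)}{4\sigma^2}\Big(D\big(1+O(1/\sigma)\big)+O(1/\sigma)\Big).
\]
As $M_n(\bp)>m$ is equivalent to $F_m<1-\delta$, both implications hold when $|m-2z\sigma|\le4$.

If $|m-2z\sigma|\ge3$, then \eqref{eqn:crude} shows that $D$ has the sign of $2z\sigma-m$ and that $|D|\ge\sigma/z$. Apply the case just proved to an integer on each side of $2z\sigma$, at distance between $3$ and $4$. This gives $|M_n(\bp)-2z\sigma|\le4$, and the implications follow for all remaining $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} i)]
Let $L(n,m)$ be the Lebesgue measure of the set of $r\in[0,1]$ at which $M_n>m$. By the symmetry $p\leftrightarrow1-p$ we have $W_n=\sum_{m\ge0}L(n,m)$. Thus
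\[
W_{n+j}-W_n=\sum_{m\ge0}\Gamma_m,\qquad\Gamma_m=L(n+j,m)-L(n,m).
\]
Put $y_m=m/(z\sqrt n)$ and fix $\eta\in(0,1/4)$. We divide the sum into three parts.

\emph{The extreme steps.} Write $s=s(n,m)$. Both $D_{n,m}(r)$ and $D_{n+j,m}(r)$ are within $j+1$ of $s-(n+b)r^2$. By Proposition \ref{prop:step}, the sets that define $L(n,m)$ and $L(n+j,m)$ can differ only where $|s-(n+b)r^2|\le K$, with $K=C+j+1$. Hence, for large $n$,
\begin{equation}\label{eqn:gamma}
\Gamma_m=0\quad\text{if }s<-K,\qquad \Gamma_m=O\big((ns)^{-1/2}\big)\quad\text{if }s\ge1 .
\end{equation}
Every $m\ne m_n$ satisfies $|m-z\sqrt n|\ge1/2$. For $m>m_n$ this gives $s<-K$, so $\Gamma_m=0$. For $m<m_n$ it gives $s\ge(z\sqrt n-m)\sqrt n/(2z)$, so that
\[
\Gamma_m=O\big(n^{-3/4}(z\sqrt n-m)^{-1/2}\big).
\]
For large $n$, the terms with $m\ne m_n$ and $y_m\notin[\eta,1-\eta]$ therefore sum to $O(\sqrt\eta\,n^{-1/2})$, with a constant independent of $\eta$.

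\emph{The intermediate steps.} Let $y_m\in[\eta,1-\eta]$. In this part constants may depend on $\eta$, and all estimates are uniform in $m$. For $\nu\in\{n,n+j\}$, put
\[
\rho_{\nu,m}=\sqrt{\frac{s(\nu,m)}{\nu+b}}=\sqrt{1-y_m^2}+O(1/n),\qquad \vartheta_{\nu,m}=\theta_{\nu,m}(\rho_{\nu,m}).
\]
Substitute $r=\rho_{\nu,m}+2u/(\nu+c)$. Then
\[
D_{\nu,m}(r)=T(\vartheta_{\nu,m}+u)-(\nu+b)(r^2-\rho_{\nu,m}^2).
\]
By Proposition \ref{prop:step} there is a constant $U$ such that, for $r\in[0,1]$, we have $M_\nu>m$ when $u<-U$ and $M_\nu\le m$ when $u>U$. We take $U\ge\eta^{-1/2}$. For $|u|\le U$, the standard deviation $\sigma$ is of order $\sqrt n$, and
\[
D_{\nu,m}(r)=T(\vartheta_{\nu,m}+u)-4u\sqrt{1-y_m^2}+O(1/n).
\]
On $[-U,U]$ the main term consists of boundedly many quadratic pieces, each with second derivative $8$. The set where its absolute value is at most $\epsilon$ thus has measure $O(\sqrt\epsilon)$. Proposition \ref{prop:step} now yields
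\begin{equation}\label{eqn:bulk}
L(\nu,m)=\rho_{\nu,m}+\frac2n\,h(y_m,\vartheta_{\nu,m})+o(1/n),
\end{equation}
where $h(y,\vartheta)$ is the measure of $\{u\ge0:T(\vartheta+u)>4u\sqrt{1-y^2}\}$. The same $O(\sqrt\epsilon)$ bound shows that $h$ is continuous on $[\eta,1-\eta]\times\mathbb R/\mathbb Z$.

We show that the terms involving $h$ cancel in the sum. Van der Corput's third derivative estimate \cite[Theorem 5.11]{titch} states the following. If $f$ is a real $C^3$ function with $\lambda\le|f'''|\le\kappa\lambda$ on an interval of length $\ell\ge1$, then the sum of $e^{2\pi if(m)}$ over the integers of that interval is $O(\kappa^{1/2}\ell\lambda^{1/6}+\ell^{1/2}\lambda^{-1/6})$. Regarding $m$ as a real variable, we have
\[
\frac{\partial^3\vartheta_{\nu,m}}{\partial m^3}=-\frac{\nu+c}{2\sqrt{\nu+b}}\cdot\frac{3\,s(\nu,0)\,m}{z^4\,s(\nu,m)^{5/2}} .
\]
In absolute value this lies between two positive multiples of $n^{-1/2}$. For each integer $l\ne0$, the sum of $e^{2\pi il\vartheta_{\nu,m}}$ over any subinterval of the range of $m$ is therefore $O(n^{5/12})=o(\sqrt n)$. By Weyl's criterion, the pairs $(y_m,\vartheta_{\nu,m})$ become equidistributed in $[\eta,1-\eta]\times\mathbb R/\mathbb Z$. Consequently $n^{-1/2}\sum_mh(y_m,\vartheta_{\nu,m})$ has the same limit for $\nu=n$ as for $\nu=n+j$.

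For the remaining term of \eqref{eqn:bulk}, the identity $\rho_{n+j,m}^2-\rho_{n,m}^2=j(1-\rho_{n,m}^2)/(n+j+b)$ gives
\[
\rho_{n+j,m}-\rho_{n,m}=\frac{j\,y_m^2}{2n\sqrt{1-y_m^2}}+O(n^{-2}).
\]
The points $y_m$ have spacing $1/(z\sqrt n)$, so
\[
\sqrt n\sum_{y_m\in[\eta,1-\eta]}\Gamma_m\ \longrightarrow\ \frac{jz}2\int_\eta^{1-\eta}\frac{y^2\,dy}{\sqrt{1-y^2}} .
\]
The right side tends to $\pi jz/8$ as $\eta\to0$.

\emph{The step $m=m_n$.} We claim that $\sqrt n\,\Gamma_{m_n}-\psi_j(s_n)\to0$. It suffices to check this along subsequences on which $s_n$ has a limit $s\in[-\infty,\infty]$. If $s$ is infinite, both terms tend to zero, by \eqref{eqn:gamma} and Observation \ref{obs:psi}.

If $s$ is finite, substitute $r=v/\sqrt n$. By Proposition \ref{prop:step}, only a bounded range of $v$ contributes to $L(n,m_n)$. On that range $\sigma\to\infty$ and
\[
D_{n,m_n}(r)=s-v^2+T\Big(\theta_{n,m_n}(0)+\frac{n+c}{2\sqrt n}\,v\Big)+o(1).
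\]
The coefficient of $v$ inside $T$ tends to infinity. Under Lebesgue measure in $v$, the pair formed by $v$ and the argument of $T$ modulo one therefore becomes equidistributed. The set $\{(v,\theta):v^2=s+T(\theta)\}$ is null, so
\[
\sqrt n\,L(n,m_n)\longrightarrow\int_0^1\sqrt{(s+T(\theta))_+}\;d\theta=g(s).
\]
Since $s(n+j,m_n)=s_n+j$, the same argument gives $\sqrt n\,L(n+j,m_n)\to g(s+j)$. This proves the claim.

Adding the three parts, and letting $n\to\infty$ and then $\eta\to0$, we obtain
\[
W_{n+j}-W_n=\frac1{\sqrt n}\Big(\frac{\pi jz}8+\psi_j(s_n)+o(1)\Big).
\]
The last assertion of Proposition \ref{prop:step} gives $W_n=\pi z\sqrt n/4+O(1)$. The result follows from
\[
\frac{V_{n+j}}{V_n}=\frac{W_{n+j}}{W_n}\cdot\frac{n+1}{n+j+1}.\qedhere
\]
\end{proof}

\subsection{Three or More Categories}\label{sec:three}

Put $d=k-1$. We compare $M_n$ with the value of its linear relaxation,
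\[
R_n(\bp)=\min\Big\{\sum_{\bx}\alpha(\bx)\ :\ \alpha:\X_n\to[0,1],\ \sum_{\bx}\alpha(\bx)\mathbb{P}_{\bp}(\bx)\ge1-\delta\Big\}.
\]

\begin{prop}\label{prop:relax}
For every $k\ge2$, $n\ge1$ and $\bp$, we have $M_n(\bp)=\lceil R_n(\bp)\rceil$ and
\begin{gather}
R_n(\bp)=\max_{\lambda>0}\Big[(1-\delta)\lambda-\sum_{\bx}(\lambda\mathbb{P}_{\bp}(\bx)-1)_+\Big],\label{eqn:dual}\\
R_n(\bp)\le R_{n+1}(\bp)\le\frac{n+k}{n+1}\,R_n(\bp).\label{eqn:couple}
\end{gather}
Moreover $R_n(\bp)=O(n^{d/2})$ uniformly in $\bp$.
\end{prop}

\begin{proof}
List the outcomes in decreasing order of probability. An optimal $\alpha$ equals one on the first $M_n-1$ of them, lies in $(0,1]$ on the next, and vanishes on the rest. This gives the first assertion.

Summing $\alpha(\bx)(\lambda\mathbb{P}_{\bp}(\bx)-1)\le(\lambda\mathbb{P}_{\bp}(\bx)-1)_+$ shows that the bracket in \eqref{eqn:dual} is at most $R_n$. Equality holds when $1/\lambda$ is the probability of the $M_n$-th outcome.

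Let $\be_i$ be the coordinate vectors. If $\alpha$ is feasible for $n+1$ samples, then $\bx\mapsto\sum_ip_i\alpha(\bx+\be_i)$ is feasible for $n$ samples, and its sum is no larger. If $\alpha$ is feasible for $n$ samples, then
\[
\by\mapsto\sum_{i:y_i>0}\frac{y_i}{n+1}\,\alpha(\by-\be_i)
\]
is feasible for $n+1$ samples, because it amounts to deleting one observation at random. Its sum is $\sum_{\bx}\alpha(\bx)\sum_i(x_i+1)/(n+1)$. This proves \eqref{eqn:couple}.

By Chebyshev's inequality, the outcomes within Euclidean distance $\sqrt{n/\delta}$ of $n\bp$ have probability at least $1-\delta$. There are $O(n^{d/2})$ of them.
\end{proof}

The next proposition shows that for $d\ge2$ the position of the lattice does not affect $R_n$ at relative order $1/n$.

\begin{prop}\label{prop:expand}
Let $k\ge3$, and let all coordinates of $\bp$ be positive. There is a real number $B(\bp)$ such that
\[
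R_n(\bp)=n^{d/2}\Big(A(\bp)+\frac{B(\bp)}n+o(1/n)\Big),\qquad A(\bp)=A_0\sqrt{p_1\cdots p_k}.
\]
Here $A_0$ is the volume of the centered ball in $\mathbb R^d$ of standard Gaussian measure $1-\delta$.
\end{prop}

\begin{proof}
Put $\epsilon=n^{-1/2}$, and represent an outcome by $u=\epsilon(x_i-np_i)_{i\le d}$. These points lie in a translate $\Lambda$ of $\epsilon\mathbb Z^d$. Write $P(u)$ for the probability of $u\in\Lambda$, which is zero if $u$ represents no outcome. Let $f_0$ be the limiting Gaussian density, whose covariance matrix has determinant $p_1\cdots p_k$. The local Edgeworth expansion for lattice vectors \cite[Theorem 22.1]{br} gives
\begin{equation}\label{eqn:local}
\sup_{u\in\Lambda}|\epsilon^{-d}P(u)-f_\epsilon(u)|=o(\epsilon^2),\qquad f_\epsilon=f_0\,(1+\epsilon q_1+\epsilon^2q_2),
\end{equation}
where $q_1$ is an odd polynomial and $q_2$ is an even one. Define
\begin{align*}
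\Psi_n(v)&=(1-\delta)v-\epsilon^d\sum_{u\in\Lambda}(v\epsilon^{-d}P(u)-1)_+,\\
\Psi(\epsilon,v)&=(1-\delta)v-\int_{\mathbb R^d}(vf_\epsilon(u)-1)_+\,du .
\end{align*}
The function $\Psi_n$ is concave, and $\epsilon^dR_n=\max_{v>0}\Psi_n(v)$ by \eqref{eqn:dual}.

Choose $v_0$ so that the ellipsoid $\{v_0f_0\ge1\}$ has mass $1-\delta$ under $f_0$. Restrict $(\epsilon,v)$ to a small closed rectangle centered at $(0,v_0)$. The sets $E=\{vf_\epsilon\ge1\}$ are then smooth perturbations of this ellipsoid. They form a smooth compact family of convex bodies whose boundary curvatures are bounded below. In polar coordinates one sees that $\Psi$ is smooth on the rectangle. It is even in $\epsilon$, because $f_{-\epsilon}(u)=f_\epsilon(-u)$.

We claim that, uniformly in $v$ on the rectangle,
\begin{equation}\label{eqn:riemann}
\Psi_n(v)=\Psi(\epsilon,v)+o(\epsilon^2).
\end{equation}
By \eqref{eqn:local}, only points in a fixed bounded set contribute to $\Psi_n$, and replacing $\epsilon^{-d}P$ by $f_\epsilon$ costs $o(\epsilon^2)$. It remains to compare the Riemann sum of $F=(vf_\epsilon-1)_+$ with its integral.

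The distributional Laplacian of $F$ is the sum of the function $v(\nabla^2f_\epsilon)\mathbf 1_E$ and the measure $v|\nabla f_\epsilon|\,dS$ on $\partial E$. The first has bounded variation, so its Fourier transform is $O(|\xi|^{-1})$. A smooth density on a compact hypersurface of nonvanishing Gaussian curvature has Fourier transform $O(|\xi|^{-(d-1)/2})$ \cite[Chapter VIII, \S3]{stein}. This stationary phase bound is uniform over our compact family. Since $d\ge2$, we conclude that $\widehat F(\xi)=O(|\xi|^{-5/2})$ for $|\xi|\ge1$.

Let $\chi$ be a smooth even probability density supported in the unit ball, and fix $\eta\in(0,1)$. Let $F_\eta$ be the convolution of $F$ with $(\eta\epsilon)^{-d}\chi(\cdot/(\eta\epsilon))$. By Poisson summation,
\[
\Big|\epsilon^d\sum_{u\in\Lambda}F_\eta(u)-\int F\Big|\le\sum_{l\in\mathbb Z^d\setminus\{0\}}|\widehat F(l/\epsilon)|\,|\widehat\chi(\eta l)|\le C_\eta\,\epsilon^{5/2}.
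\]
Since $F$ is Lipschitz, $F_\eta-F=O(\eta\epsilon)$ everywhere. Since $\chi$ is even, $F_\eta-F=O(\eta^2\epsilon^2)$ at distance greater than $\epsilon$ from $\partial E$. Only $O(\epsilon^{1-d})$ points of $\Lambda$ are within $\epsilon$ of $\partial E$, because their lattice cells lie in a shell of volume $O(\epsilon)$. The Riemann sums of $F$ and $F_\eta$ thus differ by $O(\eta\epsilon^2)$, with a constant independent of $\eta$. Letting $\epsilon\to0$ and then $\eta\to0$ proves \eqref{eqn:riemann}.

Finally,
\[
\partial_v\Psi(0,v)=1-\delta-\int_{\{vf_0\ge1\}}f_0
\]
vanishes at $v_0$ and has a negative derivative there. By concavity and \eqref{eqn:riemann}, the maximizers of $\Psi_n$ tend to $v_0$. Hence $\epsilon^dR_n=\max_v\Psi(\epsilon,v)+o(\epsilon^2)$, with $v$ restricted to a small interval around $v_0$. By the implicit function theorem, this maximum is a smooth function of $\epsilon$ near zero. It is even, and its value at zero is the volume of $\{v_0f_0\ge1\}$, which is $A(\bp)$. Its Taylor expansion gives the result.
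\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} ii)]
It suffices to take $j=1$. By Proposition \ref{prop:expand}, at every interior point of the simplex,
\[
n^{-d/2}R_n\to A,\qquad n^{1-d/2}(R_{n+1}-R_n)\to\frac d2A .
\]
By Proposition \ref{prop:relax}, both sequences are uniformly bounded, so the limits may be integrated against $\mu$. Write
\[
W_n=\int R_n\,d\mu+\zeta_n,\qquad \zeta_n=\int(\lceil R_n\rceil-R_n)\,d\mu\in[0,1].
\]
We need $\zeta_{n+1}-\zeta_n=o(n^{d/2-1})$, which is immediate for $d\ge3$.

For $d=2$ we have $R_n=nA+B+o(1)$ pointwise; in particular $B$ is measurable. For each integer $l\ne0$, bounded convergence gives
\[
\int e^{2\pi ilR_n}\,d\mu=\int e^{2\pi ilnA}\,e^{2\pi ilB}\,d\mu+o(1).
\]
In the interior of the simplex, the only critical point of $A$ is the center. The image under $A$ of the complex measure $e^{2\pi ilB}\mu$ is therefore absolutely continuous, and the last integral tends to zero by the Riemann--Lebesgue lemma. Thus $R_n$ modulo one converges in distribution under $\mu$ to the uniform law. It follows that $\zeta_n\to1/2$, which is enough.

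In all cases, $W_n\sim n^{d/2}\int A\,d\mu$ and $W_{n+1}/W_n=1+d/(2n)+o(1/n)$. Dividing by $|\X_{n+1}|/|\X_n|=1+d/(n+1)$ completes the proof.
\end{proof}

\section{Discussion and Extensions}

\subsection{Relationship to Sufficiency}

In \cite{mtn}, the restriction to functions of the counts is justified by sufficiency. That reduction is free of cost if randomization is allowed. The randomized optimum is $\int R_n\,d\mu/|\X_n|$, and \eqref{eqn:couple} shows that it is nonincreasing for every $n$, $k$ and $\delta$.

Without randomization the reduction has a cost. It is known that the order of the observations can be used in place of an auxiliary random number to shorten a binomial interval \cite{korn,kabaila}. Corollary \ref{cor:crit} shows that the cost can exceed the value of whole observations. Suppose that $V_{n+j}>V_n$ and that $n+j$ samples are available. The level-set region computed from the first $n$ samples is valid. Under the uniform prior, its expected length is smaller than that of every valid region computed from the counts of all $n+j$ samples.

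\subsection{Relationship to Lattice Point Counting}

The link between multinomial probabilities and lattice points in ellipsoids is classical \cite{yarnold}, and the use of Fourier decay and smoothing in Proposition \ref{prop:expand} follows the method for convex bodies that goes back to Hlawka \cite{hlawka}. The dual formula \eqref{eqn:dual} lets us apply it to the continuous function $(vf_\epsilon-1)_+$ instead of an indicator. This gains one power of decay, which makes the lattice error $o(1/n)$ once the boundary is curved.

For $k=2$ the boundary consists of two points, and the lattice error remains as the term $T$ in Proposition \ref{prop:step}. This term affects the threshold. Omitting it would replace $g(s)$ by $\sqrt{s_+}$ and give $8/\pi$ in place of $z_1$, corresponding to a level of about $98.9\%$.

\subsection{Finite Sample Sizes}

Theorem \ref{thm:main} is asymptotic, and we have not made its error terms explicit. The pair $(150,24)$ in the proof of Corollary \ref{cor:95} certifies that suitable offsets recur; we do not claim that $V_{151}>V_{150}$. The increases at $95\%$ are also small, since
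\[
\limsup_{n\to\infty}\,n\Big(\frac{V_{n+1}}{V_n}-1\Big)\le\frac12\Big(\frac{z_1}z-1\Big)\approx0.0025 .
\]
We leave open the first sample size at which an increase occurs at $95\%$, and the behavior exactly at $z=z_j$. We also do not know whether, for $k\ge3$, the inequality $V_{n+1}\le V_n$ holds for every $n$ and $\delta$.

\section{Summary}

We have determined, to leading order, how the minimal average volume of a multinomial confidence region responds to additional samples. With three or more categories, the effects of discreteness average out over the simplex, and the volume eventually decreases at every step.

With two categories, each new step of $M_n$ near $p=1/2$ competes with the gain from the added data. The balance for $j$ added samples is given by the explicit quantile $z_j$ in \eqref{eqn:zj}. For one sample the critical confidence level is $95.11\ldots\%$. The shortest $99\%$ binomial confidence sets thus eventually improve on average with every observation, while the shortest $95\%$ sets become longer on average infinitely often.

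\end{document}
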